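# Hartley Proper Efficiency with Locally Lipschitz Set-Valued Data: A Single-Multiplier Rule without Closedness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a multiplier rule for Hartley proper efficiency in problems whose objective and constraint are locally Lipschitz set-valued maps between Banach spaces, with weakly compact convex values. The ordering cone must admit a strictly positive functional. The constraint must satisfy either an error bound or a cone condition that is automatic in finite dimensions. The rule has one objective multiplier and uses limits of Clarke subgradients of support functions, with no convex hull taken. It strengthens a theorem of Sach, which needs Euclidean spaces, up to $1+\dim X$ objective multipliers, and the closedness of two subdifferential maps. We show that Sach's conclusion is false without closedness, so the limits cannot be omitted. Under the error bound, the same multipliers satisfy both a coderivative condition and a condition of Michel–Penot type.

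**Key words:** approximate subdifferential, Clarke subdifferential, max-function, proper efficiency, support function.

## 1. Introduction

Consider the problem of minimizing a set-valued map $F$, with respect to a cone $D$, over the points $x\in C$ such that $G(x)$ meets a cone $-E$. When $F$ and $G$ have convex values, they are described by their support functions $c_F(\zeta,x)=\inf_{y\in F(x)}\langle\zeta,y\rangle$ and $c_G(\mu,x)$. Optimality conditions in terms of these functions go back to Dien [4].

The main theorem of Sach [18, Theorem 4.1] concerns locally Lipschitz maps with compact convex values in Euclidean spaces. At a Hartley properly efficient point it gives

$$0\in\alpha_0\sum_{j=1}^k\partial c_F(\zeta_j,x_0)+\partial c_G(\mu,x_0)+N_C(x_0),\qquad k\le 1+\dim X,\tag{1.1}$$

with $\alpha_0\ge0$, $\alpha_0+\|\mu\|\ne0$, and $\zeta_j,\mu$ in the multiplier sets (4.1) below. The theorem assumes that the maps

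$$(\zeta,x)\mapsto\partial c_F(\zeta,x),\qquad(\mu,x)\mapsto\partial c_G(\mu,x)\tag{1.2}$$

have closed graphs. The value $k=1$ is obtained in [18] when $F$ is single-valued or its support functions are Clarke regular.

Let $\bar\partial c_F$ and $\bar\partial c_G$ be the maps obtained by closing the graphs in (1.2). Our main result, Theorem 4.1, gives

$$0\in\alpha_0\bar\partial c_F(\zeta,x_0)+\bar\partial c_G(\mu,x_0)+N^a_C(x_0)\tag{1.3}$$

without any closedness or regularity assumption. Here $N^a_C$ is the approximate normal cone, which is contained in the Clarke cone $N_C$. Under the hypotheses of [18], (1.3) implies (1.1) with $k=1$. The result also holds in Banach spaces, for weakly compact convex values, provided that $D$ admits a strictly positive functional and one of the conditions (EB), (LC) below is satisfied. Condition (LC) holds whenever the constraint space is finite-dimensional or $E$ has interior points.

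The closure cannot be dispensed with. In Example 5.1, (1.1) fails for every $k$, although each support function is affine near $x_0$.

Let us compare this with the coderivative approach. Multiplier rules for efficient, super efficient and properly efficient points were obtained in that language by Zheng and Ng [22], Bao and Mordukhovich [1], and Ha [7]. That approach does not require convex values, and in this respect it is more general than ours. In Euclidean spaces one can pass from coderivatives to support functions by the dualization theorem of Rockafellar [17] (see also Ioffe [11]), but this introduces a convex hull. Under the closedness assumption the hull is harmless, so this route can also lead to $k=1$. Without closedness, convexifying (1.3) loses information (Example 5.2).

We prove that the coderivative lies in the unconvexified set $\bar\partial c$. We also prove that, under (EB), the multipliers can be chosen to satisfy at the same time the coderivative rule and a rule of Michel–Penot type. The latter does not follow from the former (Example 5.4). For single-valued data, rules using the subdifferential of Michel and Penot [13] are due to Ioffe [10] and Ye [21].

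The main tool is an estimate, free of convex hulls, for the subdifferential of $\max_\omega g(\omega,\cdot)$ when $g$ is concave in $\omega$ and merely Lipschitz in $x$. Estimates for general suprema, such as those of Pérez-Aros [15], combine subgradients belonging to several indices. Estimates with one index are known for scalarizations of single-valued maps (Mordukhovich and Nghia [14]) and for smooth data (Guo, Ye and Zhang [6]). For Lipschitz data, Shi and Luo [19] work with Goldstein subdifferentials, which are convex hulls over neighbourhoods. Our proof composes the descent flows of Chang [2] and then applies a fixed point theorem. The idea of combining a continuous selection with a fixed point theorem comes from topological minimax theory; see, e.g., [12].

We end this section with notation. The spaces $X,Y,Z$ are real Banach spaces, and products carry the sum norm. We write $B_X$ for the closed unit ball and $\rho_A$ for the distance to a set $A$. The symbols $f^0$, $\partial f$, $T_C$, $N_C$ denote the directional derivative, subdifferential, tangent cone and normal cone of Clarke [3]. In $\partial g(\omega,x)$, the parameter $\omega$ is held fixed.

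For a cone $D\subset Y$, let $D^+$ be the set of $\zeta\in Y^*$ that are nonnegative on $D$, and $D^{+i}$ the set of those that are positive on $D\setminus\{0\}$. The subscripts $B$ and $S$ indicate intersection with the dual unit ball and sphere. A map $F$ is locally Lipschitz if each point has a neighbourhood on which $F(x_1)\subset F(x_2)+\alpha\|x_1-x_2\|B_Y$ for some $\alpha$.

Let $f$ be Lipschitz near $x_0$. We use Ioffe's approximate subdifferential [8, 9] in its $\varepsilon$-form. Thus $u\in\partial_af(x_0)$ means that, for every finite-dimensional subspace $L\subset X$ and every $\varepsilon>0$, there is $x_1$ with $\|x_1-x_0\|<\varepsilon$ such that

$$h\in L\longmapsto f(x_1+h)-\langle u,h\rangle+\varepsilon\|h\|\quad\text{has a local minimum at }0.\tag{1.4}$$

Put $N^a_C(x_0)=\bigcup_{\lambda>0}\lambda\,\partial_a\rho_C(x_0)$. In Euclidean spaces these are the limiting subdifferential and normal cone of Mordukhovich.

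**LEMMA 1.1** (see [3, 9]). *For locally Lipschitz functions the following hold.*

(a) *$\partial_af(x)\subset\partial f(x)$, and $0\in\partial_af(x)$ at a local minimizer.*

(b) *$\partial_a(f_1+f_2)(x)\subset\partial_af_1(x)+\partial_af_2(x)$, and likewise for $\partial$.*

(c) *The graph of $\partial_af$ is norm $\times$ weak\* closed.*

(d) *If $f(x,y)=f_1(x)+f_2(y)$, then $\partial_af(x,y)\subset\partial_af_1(x)\times\partial_af_2(y)$.*

(e) *If $x_0$ is a local minimizer of $f$ on $A$, and $\beta$ is a Lipschitz constant of $f$ near $x_0$, then $x_0$ is an unconstrained local minimizer of $f+\beta\rho_A$.*

(f) *If $L$ is a finite-dimensional subspace, each Clarke subgradient at $0$ of $h\in L\mapsto f(x+h)$ extends to an element of $\partial f(x)$.*

## 2. A Reduction Theorem

The argument has three steps.

(i) We reduce proper efficiency, under an error bound, to an unconstrained scalar problem.

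(ii) We study that problem, whose objective contains a maximum of functions concave in a parameter.

(iii) We derive the multiplier rule, treating separately the case where the error bound fails.

This section carries out the first step. From now on, $C\subset X$ is closed, and $D\subset Y$ and $E\subset Z$ are closed convex cones, with $D\ne\{0\}$ pointed. The maps $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ are locally Lipschitz and have nonempty weakly compact convex values. Problem (P) is

$$\text{minimize }F(x)\quad\text{subject to}\quad x\in Q:=\{x\in C:G(x)\cap-E\neq\emptyset\}.$$

We fix $x_0\in C$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap-E$.

The point $(x_0,y_0)$ is *Hartley properly efficient with constant $M>0$* if two conditions hold. First, $F(Q)-y_0$ does not meet $-D\setminus\{0\}$. Second, whenever $y\in F(Q)$, $\zeta\in D_S^+$ and $\langle\zeta,y-y_0\rangle<0$, there is $\tilde\zeta\in D_S^+$ with

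$$\langle\zeta,y_0-y\rangle\le M\langle\tilde\zeta,y-y_0\rangle.\tag{2.1}$$

Put $H(x)=F(x)\times G(x)$, $K=D\times E$ and $w_0=(y_0,z_0)$. For $\eta=(\zeta,\mu)$, the function $c_H(\eta,x)=c_F(\zeta,x)+c_G(\mu,x)$ is the Lagrangian of (P). For $w=(y,z)$, define the locally Lipschitz functions

$$\Delta_F(x,y)=\rho_{F(x)+D}(y),\qquad\Delta_G(x,z)=\rho_{G(x)+E}(z),$$

$$\Delta_H(x,w)=\rho_{H(x)+K}(w)=\Delta_F(x,y)+\Delta_G(x,z).$$

The dual formula for the distance to a convex set gives

$$\Delta_H(x,w)=\max_{\eta\in K_B^+}\,[c_H(\eta,x)-\langle\eta,w\rangle],\tag{2.2}$$

and similarly for $\Delta_G$.

We say that *condition (EB)* holds if there is $\kappa>0$ such that

$$\rho_Q(x)\le\kappa\,\Delta_G(x,z)\quad\text{for all }(x,z)\in C\times(-E)\text{ near }(x_0,z_0).$$

Since $\Delta_G(x,0)\le\Delta_G(x,z)$ for $z\in-E$, this follows from the usual error bound $\rho_Q(x)\le\kappa\rho_{G(x)+E}(0)$ for $x\in C$ near $x_0$.

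Given $\hat\zeta\in D_S^+$ and $M>0$, put

$$A=\hat\zeta+MD_B^+,\qquad s(y)=\max_{\zeta\in A}\langle\zeta,y\rangle.$$

The first assertion of the next theorem is the scalarization of [18, Theorem 2.1]. The second is an exact penalization of it.

**REDUCTION THEOREM 2.1.** *Let $(x_0,y_0)$ be Hartley properly efficient with constant $M$. Then $s(y-y_0)\ge0$ for all $y\in F(Q)$. If (EB) holds, then for some $R>0$ the point $(x_0,w_0)$ is a local minimizer of $R\Delta_H+\psi$, where*

$$\psi(x,y,z)=R\rho_C(x)+s(y-y_0)+R\rho_{-E}(z).$$

*Proof.* If $\langle\hat\zeta,y-y_0\rangle\ge0$, use $\hat\zeta\in A$. Otherwise (2.1) gives an element $\hat\zeta+M\tilde\zeta\in A$ that is nonnegative at $y-y_0$. This proves the first assertion.

The function $f(x)=\inf_{y\in F(x)}s(y-y_0)$ is therefore nonnegative on $Q$ and zero at $x_0$. It has a Lipschitz constant $\beta$ near $x_0$. By Lemma 1.1(e) and (EB), the function $f+\beta\kappa\Delta_G$ is nonnegative on $C\times(-E)$ near $(x_0,z_0)$. Applying Lemma 1.1(e) again, we find $\beta'$ such that

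$$f(x)+\beta\kappa\Delta_G(x,z)+\beta'[\rho_C(x)+\rho_{-E}(z)]\ge0$$

for all $(x,z)$ near $(x_0,z_0)$.

The function $s$ has Lipschitz constant $1+M$, and $s(y)\le s(y+d)$ for $d\in D$. Hence $f(x)\le s(y-y_0)+(1+M)\Delta_F(x,y)$ for all $y\in Y$. With $R=\max\{1+M,\beta\kappa,\beta'\}$, the function $R\Delta_H+\psi$ is thus nonnegative near $(x_0,w_0)$, and it vanishes at that point. □

## 3. A Scalar Problem of Max-Type

Let $\Omega$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $U\subset X$ be an open neighbourhood of $x_0$. Throughout this section, $g:\Omega\times U\to\mathbb R$ has the following properties.

(i) Each $g(\cdot,x)$ is concave and upper semicontinuous.

(ii) Each $g(\omega,\cdot)$ is Lipschitz on $U$, with a common constant $\beta>0$.

Put

$$\varphi(x)=\max_{\omega\in\Omega}g(\omega,x),\qquad\Omega(x)=\{\omega\in\Omega:g(\omega,x)=\varphi(x)\}.$$

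Let $\bar\partial g(\omega,x)$ be the set of weak\* limits of nets $u_i\in\partial g(\omega_i,x_i)$ with $\omega_i\to\omega$ in $\Omega$ and $x_i\to x$ in norm.

**LEMMA 3.1.** *For every continuous map $\xi:\Omega\to U$ there is $\omega\in\Omega$ with $\omega\in\Omega(\xi(\omega))$.*

*Proof.* The function $g$ is jointly upper semicontinuous and $\varphi$ is continuous. So $\omega\mapsto\Omega(\xi(\omega))$ has closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem [5] gives a fixed point. □

The next lemma is the main step of the paper.

**LEMMA 3.2.** *Let $\dim X<\infty$ and $\Omega\subset\mathbb R^m$, and let $g$ be continuous. If $x_0$ is a local minimizer of $\varphi$, then for all $r,\delta>0$ there are $\omega\in\Omega$, $x\in U$ and $u\in\partial g(\omega,x)$ with $\|x-x_0\|<r$ and $\|u\|<2\delta$.*

*Proof.* We may assume that $x_0=0$, $\varphi(0)=0$, $rB_X\subset U$ and $\varphi\ge0$ on $rB_X$. Suppose that the conclusion is false. We construct a continuous map $\xi:\Omega\to rB_X$ with $g(\omega,\xi(\omega))<0$ for every $\omega$. Lemma 3.1 then gives a point of $rB_X$ at which $\varphi<0$, a contradiction.

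*Step 1: descent flows* (as in [2]). Fix $\omega$ and write $f=g(\omega,\cdot)$. For $\|x\|<r$, separation of $\partial f(x)$ from the open ball of radius $2\delta$ gives $v\in B_X$ with $f^0(x,v)\le-2\delta$. By upper semicontinuity, $f^0(x',v)<-\delta$ for $x'$ near $x$. Since $f^0(x,\cdot)$ is convex, a smooth partition of unity yields a smooth vector field $V$ on the open ball with $\|V\|\le1$ and $f^0(x,V(x))\le-\delta$.

The flow $\sigma(t,x)$ of $V$ is defined and continuous for $t\ge0$ and $\|x\|+t<r$. The Lipschitz function $t\mapsto f(\sigma(t,x))$ has derivative at most $-\delta$ almost everywhere. Hence

$$\|\sigma(t,x)-x\|\le t,\qquad f(\sigma(t,x))\le f(x)-\delta t.\tag{3.1}$$

*Step 2: a covering of bounded multiplicity.* Put $n=5^m$, and choose $\gamma>0$ with

$$(1+\beta/\delta)^n(2n+1)\gamma<\beta r.\tag{3.2}$$

By uniform continuity there is $\tau>0$ such that

$$|g(\omega,x)-g(\omega',x)|\le\gamma\quad\text{if }|\omega-\omega'|\le2\tau\text{ and }\|x\|\le r.\tag{3.3}$$

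Let $\omega_1,\dots,\omega_N$ be a maximal subset of $\Omega$ with mutual distances at least $\tau$, and put

$$\lambda_i(\omega)=\min\{1,\max\{0,\,2-|\omega-\omega_i|/\tau\}\}.$$

By maximality, for each $\omega$ some $\lambda_i(\omega)$ equals $1$. At most $n$ of the numbers $\lambda_i(\omega)$ are nonzero. Indeed, the open balls of radius $\tau/2$ about the corresponding $\omega_i$ are disjoint and lie in the ball of radius $5\tau/2$ about $\omega$.

*Step 3: composition of the flows.* Let $\sigma_i$ be the flow of Step 1 for $\omega_i$. Starting from $\xi_0\equiv0$, define functions of $\omega$ by

$$a_i=\beta\|\xi_i\|+(2n+1)\gamma,\qquad t_i=\lambda_ia_{i-1}/\delta,\qquad\xi_i=\sigma_i(t_i,\xi_{i-1}).$$

We check by induction that $\xi_i$ is well defined and continuous, and that

$$a_i\le(2n+1)\gamma\prod_{j\le i}(1+\lambda_j\beta/\delta).$$

Assume this for $i-1$. At each $\omega$ at most $n$ factors differ from $1$, so (3.2) gives

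$$\beta(\|\xi_{i-1}\|+t_i)+(2n+1)\gamma=(1+\lambda_i\beta/\delta)\,a_{i-1}<\beta r.$$

Thus $\xi_i$ is defined and continuous. By (3.1), $a_i$ does not exceed the left-hand side, which completes the induction.

Now fix $\omega$, and evaluate all these functions at $\omega$. If $\lambda_i=0$, then $\xi_i=\xi_{i-1}$. If $\lambda_i>0$, then (3.1) and two applications of (3.3) give

$$g(\omega,\xi_i)\le g(\omega,\xi_{i-1})-\lambda_ia_{i-1}+2\gamma.\tag{3.4}$$

Take an index $i$ with $\lambda_i=1$. Since $g(\omega,0)\le0$, we have $g(\omega,\xi_{i-1})\le\beta\|\xi_{i-1}\|$. So (3.4) yields $g(\omega,\xi_i)\le-(2n-1)\gamma$. At most $n-1$ later steps move the point, and each raises $g(\omega,\cdot)$ by at most $2\gamma$. Hence $g(\omega,\xi_N)\le-\gamma$, and $\xi=\xi_N$ is the required map. □

We now return to general $X$, $\Omega$ and $g$.

**THEOREM 3.1.** *Under assumptions (i) and (ii),*

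$$\partial_a\varphi(x_0)\subset\bigcup_{\omega\in\Omega(x_0)}\bar\partial g(\omega,x_0).$$

*Proof.* Let $u\in\partial_a\varphi(x_0)$. Fix a finite-dimensional subspace $L\neq\{0\}$ and $\varepsilon>0$ with $x_0+2\varepsilon B_X\subset U$. Put $\theta(h)=2\varepsilon\|h\|-\langle u,h\rangle$. By (1.4), there are $x_1$ with $\|x_1-x_0\|<\varepsilon$ and $r\in(0,\varepsilon)$ such that

$$\varphi(x_1+h)+\theta(h)\ge\varphi(x_1)+\varepsilon\|h\|,\qquad h\in rB_L.\tag{3.5}$$

Choose an $\varepsilon r/(4\beta)$-net $h_1,\dots,h_m$ in $rB_L$, and points $\omega_j\in\Omega(x_1+h_j)$. For $p$ in the unit simplex of $\mathbb R^m$, put

$$\omega(p)=\sum_jp_j\omega_j,\qquad\tilde g(p,h)=g(\omega(p),x_1+h)+\theta(h),\qquad\tilde\varphi(h)=\max_p\tilde g(p,h).$$

A finite concave function on a simplex is lower semicontinuous [16, Theorem 10.2]. So $\tilde g$ is continuous in $p$ and, by (ii), jointly continuous.

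We have $\tilde\varphi(0)\le\varphi(x_1)$, and the choice of the net gives

$$\tilde\varphi(h)\ge\varphi(x_1+h)+\theta(h)-\varepsilon r/2,\qquad h\in rB_L.$$

By (3.5), $\tilde\varphi(h)>\tilde\varphi(0)$ when $\|h\|=r$. Thus $\tilde\varphi$ has a local minimizer in the interior of $rB_L$. Lemma 3.2 gives $p$ and $h$, with $\|h\|<r$, such that $\partial\tilde g(p,h)$ contains an element of norm less than $\varepsilon$.

Put $\omega'=\omega(p)$ and $x'=x_1+h$. By Lemma 1.1(b) and (f), there is $u'\in\partial g(\omega',x')$ with

$$\|(u'-u)|_L\|\le3\varepsilon,\qquad\|x'-x_0\|<2\varepsilon.$$

Also $g(\omega_j,x_0)\ge\varphi(x_0)-4\beta\varepsilon$ for every $j$. By concavity, $g(\omega',x_0)\ge\varphi(x_0)-4\beta\varepsilon$.

Direct the pairs $(L,\varepsilon)$ by increasing $L$ and decreasing $\varepsilon$. Then $x'\to x_0$ and $u'\to u$ weak\*. Along a subnet, $\omega'$ converges to some $\omega$, and $\omega\in\Omega(x_0)$ by upper semicontinuity. Hence $u\in\bar\partial g(\omega,x_0)$. □

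To obtain more information at a minimizer, we introduce a parametric form of the Michel–Penot derivative [13]. For nonempty $O\subset\Omega$ and $v\in X$, put

$$q_O(v)=\sup_{a\in X}\ \limsup_{t\downarrow0}\ \sup_{\omega\in O}\frac{g(\omega,x_0+ta+tv)-g(\omega,x_0+ta)}{t}.$$

This function is finite and positively homogeneous in $v$. Define

$$g^\diamond(\omega,x_0;v)=\inf\{q_O(v):O\text{ is an open neighbourhood of }\omega\text{ in }\Omega\}.\tag{3.6}$$

**THEOREM 3.2.** *Let $\psi$ be Lipschitz near $x_0$, and let $x_0$ be a local minimizer of $\varphi+\psi$. Then there are $u\in\partial_a\varphi(x_0)$ and $\omega_0\in\Omega$ such that*

$$-u\in\partial_a\psi(x_0),\qquad\langle u,v\rangle\le g^\diamond(\omega_0,x_0;v)\quad\text{for all }v\in X.$$

*Proof.* Fix an ultrafilter $\mathcal U$ on $(0,1)$ converging to $0$. For $f$ Lipschitz near $x_0$, put

$$f_t(h)=t^{-1}[f(x_0+th)-f(x_0)],\qquad f_\infty(h)=\lim_{\mathcal U}f_t(h).$$

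The function $f_\infty$ is Lipschitz on $X$. The convergence is uniform on compact sets, because on each such set the $f_t$ have a common Lipschitz constant for small $t$. We first show that

$$\partial_af_\infty(0)\subset\partial_af(x_0).\tag{3.7}$$

Let $u\in\partial_af_\infty(0)$, and fix $L\ne\{0\}$ and $\varepsilon$. By (1.4), there are $a\in X$ and $r>0$ such that $f_\infty(a+h)-\langle u,h\rangle+2\varepsilon\|h\|$ exceeds its value at $0$ by at least $\varepsilon r$ on the sphere of radius $r$ in $L$. Hence, for arbitrarily small $t$, the same expression with $f_t$ in place of $f_\infty$ has a local minimizer $h_t\in L$ with $\|h_t\|<r$. By the triangle inequality and rescaling, (1.4) holds for $f$ at $x_1=x_0+t(a+h_t)$, with $2\varepsilon$ in place of $\varepsilon$. This proves (3.7).

The function $\varphi_\infty+\psi_\infty$ is nonnegative and vanishes at $0$. Lemma 1.1 gives $u\in\partial_a\varphi_\infty(0)$ with $-u\in\partial_a\psi_\infty(0)$. In view of (3.7), it remains to find $\omega_0$.

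Suppose that there is none. By compactness, there are an open cover $O_1,\dots,O_l$ of $\Omega$, vectors $v_1,\dots,v_l$ and $\gamma>0$ with

$$q_{O_i}(v_i)\le\langle u,v_i\rangle-\gamma,\qquad i=1,\dots,l.$$

Let $(\lambda_i)$ be a continuous partition of unity subordinate to this cover, and put $v(\omega)=\sum_i\lambda_i(\omega)v_i$.

Apply (1.4) to $\varphi_\infty$, with $L=\operatorname{span}\{v_i\}$ and $\varepsilon\max_i\|v_i\|<\gamma$. We obtain $a\in X$ and $\tau>0$ such that

$$\varphi_\infty(a+\tau v)-\varphi_\infty(a)>\tau(\langle u,v\rangle-\gamma)\quad\text{for all }v\in\operatorname{co}\{v_i\}.\tag{3.8}$$

For small $t$, Lemma 3.1 gives $\omega_t\in\Omega(x_0+ta+t\tau v(\omega_t))$. Put $\bar\lambda_i=\lim_{\mathcal U}\lambda_i(\omega_t)$ and $\bar v=\sum_i\bar\lambda_iv_i$. Then

$$\varphi_t(a+\tau\bar v)-\varphi_t(a)\le\frac{g(\omega_t,x_0+ta+t\tau\bar v)-g(\omega_t,x_0+ta)}{t}+2\beta\tau\|v(\omega_t)-\bar v\|.$$

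Write the numerator as a telescoping sum over the successive increments $t\tau\bar\lambda_iv_i$. If $\bar\lambda_i>0$, then $\omega_t\in O_i$ for all $t$ in some member of $\mathcal U$. Passing to the limit along $\mathcal U$, we get

$$\varphi_\infty(a+\tau\bar v)-\varphi_\infty(a)\le\tau\sum_i\bar\lambda_i\,q_{O_i}(v_i)\le\tau(\langle u,\bar v\rangle-\gamma).$$

This contradicts (3.8). □

## 4. The Multiplier Rule for Hartley Proper Efficiency

We keep the assumptions of Section 2. The multiplier sets are those of [18]:

$$\begin{aligned}D_0^{+i}&=\{\zeta\in D^{+i}:c_F(\zeta,x_0)=\langle\zeta,y_0\rangle\},\\E_0^+&=\{\mu\in E^+:c_G(\mu,x_0)=\langle\mu,z_0\rangle=0\}.\end{aligned}\tag{4.1}$$

The rule involves three constructions.

First, $\bar\partial c_H(\eta,x)$ is the set of weak\* limits of nets $u_i\in\partial c_H(\eta_i,x_i)$, where $x_i\to x$ and $(\eta_i)$ is a bounded net in $K^+$ converging weak\* to $\eta$. The sets $\bar\partial c_F$ and $\bar\partial c_G$ are defined in the same way, using $D^+$ and $E^+$. In Euclidean spaces they are the graph closures of the maps (1.2), taken on $D^+\times X$ and $E^+\times X$. By Lemma 1.1(b) and weak\* compactness,

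$$\bar\partial c_H((\zeta,\mu),x)\subset\bar\partial c_F(\zeta,x)+\bar\partial c_G(\mu,x).\tag{4.2}$$

Second, the approximate coderivative of $H_+=H(\cdot)+K$ at $(x_0,w_0)$ is

$$\mathcal D^*H_+(\eta)=\{u:(u,-\eta)\in R\,\partial_a\Delta_H(x_0,w_0)\text{ for some }R>0\}.$$

In Euclidean spaces this is the Mordukhovich coderivative (see Thibault [20]).

Third, $c_H^\diamond(\eta,x_0;v)$ is the supremum, over positive $R\ge\|\eta\|$, of the quantities (3.6) formed with $g=c_H$ and $\Omega=RK_B^+$ in the weak\* topology. If $H$ is single-valued and $Y,Z$ are finite-dimensional, it is the Michel–Penot derivative of $\langle\eta,H(\cdot)\rangle$. If $H$ is single-valued and Gâteaux differentiable at $x_0$, it equals $\langle\eta,H'(x_0)v\rangle$.

**LEMMA 4.1.** *If $R>0$ and $(u,-\eta)\in R\,\partial_a\Delta_H(x,w)$, then*

$$\eta\in RK_B^+,\qquad c_H(\eta,x)-\langle\eta,w\rangle=R\Delta_H(x,w),\qquad u\in\bar\partial c_H(\eta,x).$$

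*In particular, $\mathcal D^*H_+(\eta)\subset\bar\partial c_H(\eta,x_0)$. The same holds with $(G,E)$ in place of $(H,K)$.*

*Proof.* Put

$$\Omega=RK_B^+,\qquad g(\eta',(x,w))=c_H(\eta',x)-\langle\eta',w\rangle.\tag{4.3}$$

The set $\Omega$ is weak\* compact and convex. As an infimum of weak\* continuous linear functions, $g$ is concave and upper semicontinuous in $\eta'$. It is locally Lipschitz in $(x,w)$, uniformly in $\eta'\in\Omega$. By (2.2), its maximum over $\Omega$ is $R\Delta_H$. Finally,

$$\partial g(\eta',(x,w))=\partial c_H(\eta',x)\times\{-\eta'\}.$$

So the maximizing index given by Theorem 3.1 must be $\eta$, and all three assertions follow. □

We say that *condition (LC)* holds if there are $e_1,\dots,e_l\in Z$ such that

$$\|\mu\|\le\max_i|\langle\mu,e_i\rangle|\quad\text{for all }\mu\in E^+.$$

This standard form of weak\* local compactness of $E^+$ holds if $\dim Z<\infty$ or $\operatorname{int}E\ne\emptyset$, and for products of cones of these two kinds.

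**THEOREM 4.1.** *Under the assumptions of Section 2, let $(x_0,y_0)$ be a Hartley properly efficient point of (P) with constant $M$, and let $\hat\zeta\in D_S^{+i}$. Assume (LC) or (EB). Then there are*

$$\alpha_0\in\{0,1\},\qquad\zeta\in D_0^{+i}\cap(\hat\zeta+MD_B^+),\qquad\mu\in E_0^+,\qquad u\in X^*$$

*such that $\alpha_0+\|\mu\|\ne0$ and, with $\eta=(\alpha_0\zeta,\mu)$,*

$$-u\in N_C^a(x_0),\qquad u\in\mathcal D^*H_+(\eta)\subset\bar\partial c_H(\eta,x_0),\tag{4.4}$$

$$0\in\alpha_0\bar\partial c_F(\zeta,x_0)+\bar\partial c_G(\mu,x_0)+N_C^a(x_0).\tag{4.5}$$

*If (EB) holds, they can be chosen so that, in addition, $\alpha_0=1$ and*

$$\langle u,v\rangle\le c_H^\diamond(\eta,x_0;v)\quad\text{for all }v\in X.\tag{4.6}$$

**REMARK 4.1.** Case (b) of the proof shows that (EB) follows from (LC) together with the constraint qualification

$$0\notin\bar\partial c_G(\mu,x_0)+N_C^a(x_0)\quad\text{for all }\mu\in E_0^+\setminus\{0\}.$$

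Under the hypotheses of [18], this qualification is implied by condition (CQ) of that paper.

*Proof of Theorem 4.1.* Note that $A=\hat\zeta+MD_B^+$ is a weak\* compact convex subset of $D^{+i}$, and that $\partial s(0)=A$.

(a) *Suppose that (EB) holds.* Take $R$ and $\psi$ from Theorem 2.1, and apply Theorem 3.2 at $(x_0,w_0)$ with the data (4.3). We obtain $\omega_0\in RK_B^+$ and

$$(u,-\eta)\in R\,\partial_a\Delta_H(x_0,w_0),\qquad(-u,\eta)\in\partial_a\psi(x_0,w_0),$$

such that

$$\langle u,v\rangle-\langle\eta,w\rangle\le g^\diamond(\omega_0,(x_0,w_0);(v,w))\quad\text{for all }(v,w).$$

For $v=0$, the right-hand side equals $-\langle\omega_0,w\rangle$. Hence $\omega_0=\eta$. Taking $w=0$ now gives (4.6).

Write $\eta=(\zeta,\mu)$. By Lemma 1.1(a) and (d),

$$-u\in N_C^a(x_0),\qquad\zeta\in A,\qquad\mu\in R\,\partial\rho_{-E}(z_0).$$

The last inclusion implies $\langle\mu,z-z_0\rangle\le0$ for $z\in-E$. The choices $z=0$ and $z=2z_0$ give $\langle\mu,z_0\rangle=0$.

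By Lemma 4.1, $\mu\in E^+$ and

$$[c_F(\zeta,x_0)-\langle\zeta,y_0\rangle]+[c_G(\mu,x_0)-\langle\mu,z_0\rangle]=0.$$

Both brackets are nonpositive, so both vanish. Thus $\zeta\in D_0^{+i}$ and $\mu\in E_0^+$. With $\alpha_0=1$, Lemma 4.1 gives (4.4), and (4.2) gives (4.5).

(b) *Suppose that (EB) fails.* Then (LC) holds, and there are $(x_n,z_n)\in C\times(-E)$ converging to $(x_0,z_0)$ with $\rho_Q(x_n)>n\Delta_G(x_n,z_n)$. Ekeland's principle gives a point $(x_n',z_n')$ that minimizes

$$\Delta_G+n^{-1}\|\cdot-(x_n',z_n')\|$$

on $C\times(-E)$ and satisfies

$$\|(x_n',z_n')-(x_n,z_n)\|\le n\Delta_G(x_n,z_n)<\rho_Q(x_n)\le\|x_n-x_0\|.$$

Hence $(x_n',z_n')\to(x_0,z_0)$ and $x_n'\in C\setminus Q$. The set $G(x_n')+E$ therefore does not meet $-E$. It is closed, because $G(x_n')$ is weakly compact. So $\Delta_G(x_n',z_n')>0$.

Let $\beta$ be a Lipschitz constant of $\Delta_G$ near $(x_0,z_0)$, and put $\psi_0(x,z)=(\beta+1)[\rho_C(x)+\rho_{-E}(z)]$. For large $n$, Lemma 1.1(e), (a) and (b) give

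$$(u_n,-\mu_n)\in\partial_a\Delta_G(x_n',z_n')$$

such that $(-u_n,\mu_n)$ is within $1/n$ of $\partial_a\psi_0(x_n',z_n')$.

By Lemma 4.1, $\mu_n$ maximizes the positively homogeneous function $c_G(\cdot,x_n')-\langle\cdot,z_n'\rangle$ on $E_B^+$. The maximum is positive, so $\|\mu_n\|=1$. The bounded sequence $(u_n,\mu_n)$ has a weak\* cluster point $(u,\mu)$, and (LC) implies $\mu\ne0$. By Lemma 1.1(c),

$$(u,-\mu)\in\partial_a\Delta_G(x_0,z_0),\qquad(-u,\mu)\in\partial_a\psi_0(x_0,z_0).$$

As in case (a), the second inclusion gives $-u\in N_C^a(x_0)$ and $\langle\mu,z_0\rangle=0$. By Lemma 4.1, the first then gives $\mu\in E_0^+$ and $u\in\bar\partial c_G(\mu,x_0)$. This proves (4.5) with $\alpha_0=0$.

To prove (4.4), let $(x_1,z_1)$ be a point near $(x_0,z_0)$ furnished by (1.4) for $\Delta_G$. Choose $y_1\in F(x_1)$ with $\|y_1-y_0\|\le\alpha\|x_1-x_0\|$, where $\alpha$ is a Lipschitz constant of $F$. Since $\Delta_F\ge0=\Delta_F(x_1,y_1)$, the points $(x_1,y_1,z_1)$ show that $(u,0,-\mu)\in\partial_a\Delta_H(x_0,w_0)$. Lemma 4.1 gives (4.4).

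It remains to choose $\zeta$. By the minimax theorem and Theorem 2.1,

$$\max_{\zeta\in A}\,[c_F(\zeta,x_0)-\langle\zeta,y_0\rangle]=\inf_{y\in F(x_0)}s(y-y_0)=0.$$

Any maximizer belongs to $D_0^{+i}\cap A$. □

**COROLLARY 4.1.** *Let $X,Y,Z$ be Euclidean, and let $(x_0,y_0)$ be Hartley properly efficient. Assume that*

$$\bar\partial c_F(\zeta,x_0)=\partial c_F(\zeta,x_0),\qquad\bar\partial c_G(\mu,x_0)=\partial c_G(\mu,x_0)$$

*for all $\zeta\in D_0^{+i}$ and $\mu\in E_0^+$, as is the case when the maps (1.2) are closed. Then (1.1) holds with $k=1$ and with $N_C^a(x_0)$ in place of $N_C(x_0)$.*

*Proof.* In Euclidean spaces $D^{+i}$ is nonempty and (LC) holds. Apply Theorem 4.1. □

In particular, the regularity hypothesis of [18, Theorem 4.2] is unnecessary. The next result shows that, at a given point, the closure changes the subdifferential only for exceptional multipliers.

**PROPOSITION 4.1.** *In Euclidean spaces, $\bar\partial c_G(\mu,x_0)=\partial c_G(\mu,x_0)$ for all $\mu$ in a residual subset of $E^+$. The same holds for $F$ and $D^+$.*

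*Proof.* For $n\ge1$ and $v$ in a countable dense subset of $X$, put

$$h_{n,v}(\mu)=\sup\{t^{-1}[c_G(\mu,x+tv)-c_G(\mu,x)]:\|x-x_0\|<1/n,\ 0<t<1/n\}.$$

These countably many functions are finite and lower semicontinuous on $E^+$. Their common points of continuity therefore form a residual set. At such a point $\mu$, every $u\in\bar\partial c_G(\mu,x_0)$ satisfies $\langle u,v\rangle\le h_{n,v}(\mu)$. As $n\to\infty$, the right-hand side tends to the Clarke derivative of $c_G(\mu,\cdot)$ at $x_0$ in the direction $v$. Hence $u\in\partial c_G(\mu,x_0)$. The opposite inclusion is trivial. □

The converse under invexity carries over by the argument of [18]. Recall that $D^{+i}=\operatorname{int}D^+$ in Euclidean spaces.

**PROPOSITION 4.2.** *Let (4.4) hold with $\eta=(\zeta,\mu)$, where $\zeta\in D_0^{+i}\cap\operatorname{int}D^+$ and $\mu\in E_0^+$. Suppose that for each $x\in C$ there is $v\in T_C(x_0)$ with*

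$$c_H(\eta,x)-c_H(\eta,x_0)\ge\langle u,v\rangle.$$

*Then $(x_0,y_0)$ is Hartley properly efficient.*

*Proof.* Since $-u\in N_C(x_0)$, we have $c_H(\eta,x)\ge\langle\zeta,y_0\rangle$ on $C$. Since $c_G(\mu,\cdot)\le0$ on $Q$, it follows that $\langle\zeta,y-y_0\rangle\ge0$ for $y\in F(Q)$. This gives efficiency.

Choose $r>0$ with $\zeta+rB_{Y^*}\subset D^+$. If $y\in F(Q)$, $\zeta'\in D_S^+$ and $\langle\zeta',y-y_0\rangle<0$, then

$$\langle\zeta-r\zeta',y-y_0\rangle\ge r\langle\zeta',y_0-y\rangle>0.$$

Normalizing $\zeta-r\zeta'$ gives (2.1) with $M=1+\|\zeta\|/r$. □

## 5. Examples

In all the examples $x_0=0$ and $y_0=0$, and $C=X$ unless stated otherwise. By the *trivial constraint* we mean $Z=\mathbb R$, $G\equiv\{-1\}$ and $E=\mathbb R_+$. For this constraint (EB) holds and $E_0^+=\{0\}$, so every rule above requires $\alpha_0>0$.

Several objectives have the form $F(x)=T(S(x))$, where $S(x)\subset\mathbb R^2$, $T(a,b)=(b+a,b-a)$ and $D=\mathbb R^2_+$. Then

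$$c_F(\zeta,x)=c_S((\zeta^1-\zeta^2,\zeta^1+\zeta^2),x).$$

If

$$b+|a|/2\ge0\quad\text{for all }(a,b)\in S(C),\tag{5.1}$$

then $3\max\{y^1,y^2\}+\min\{y^1,y^2\}\ge0$ on $F(C)$. In that case $(0,0)$ is Hartley properly efficient with $M=3$.

**EXAMPLE 5.1.** *Neither closedness assumption can be deleted from [18, Theorem 4.1].* Define the convex function

$$q(\sigma)=\begin{cases}(1-\sigma)/2,&-1\le\sigma\le1,\\4(\sigma-1),&1\le\sigma\le2,\\\sigma^2,&\text{otherwise}.\end{cases}$$

It satisfies $\min q=q(1)=0$ and $q(0)=1/2$. Let $X=\mathbb R$. Put $f(a,0)=a^2$ and $f(a,x)=|x|\,q(a/\sqrt{|x|})$ for $0<|x|\le1$. For $|x|\le1$, put

$$S_0(x)=\{(a,b):|a|\le2,\ f(a,x)\le b\le4\},\qquad S(x)=S_0(x)+(0,x/4).$$

Extend $S$ by $S(x)=S(\pm1)$ for $\pm x>1$. The derivative of $f$ with respect to $|x|$ is $q(\sigma)-\sigma q'(\sigma)/2$, with $\sigma=a/\sqrt{|x|}$, and has modulus at most $2$. So $S$ is Lipschitz, with compact convex values.

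We claim that each $\mu\in\mathbb R^2$ satisfies

$$c_S(\mu,x)=c_S(\mu,0)+\mu^2x/4\tag{5.2}$$

on a neighbourhood of $0$ depending on $\mu$. Here $\mu^2$ is the second coordinate of $\mu$. If $\mu\in\{0\}\times\mathbb R_+$, the claim follows from $\min q=0$. Any other $\mu$ attains its minimum over the parabolic set $S_0(0)$ at a point different from the origin. For small $x$, the sets $S_0(x)$ and $S_0(0)$ coincide near that point. By convexity, the point also minimizes $\mu$ over $S_0(x)$. This proves (5.2).

(a) Take $F(x)=\{x\}$, $D=\mathbb R_+$, $G=S$ and $E=\{0\}$. Since $f(0,x)=|x|/2$, we have $Q=\{0\}$, so $(0,0)$ is Hartley properly efficient. Here $E_0^+=\{0\}\times\mathbb R_+$, and (1.1) becomes

$$\alpha_0\sum_j\zeta_j+\mu^2/4=0,\qquad\zeta_j>0.$$

This forces $\alpha_0=0$ and $\mu=0$. So (1.1) fails for every $k$, although the first map in (1.2) is closed.

(b) Take $F=T\circ S$ with the trivial constraint. If $|a|\le\sqrt{|x|}/2$, then $f(a,x)\ge|x|/4$. Otherwise $|a|/2\ge|x|/4$. Hence (5.1) holds. The elements of $D_0^{+i}$ are the vectors $\zeta=(\tau,\tau)$ with $\tau>0$, and (5.2) gives $\partial c_F(\zeta,0)=\{\tau/2\}$. Again (1.1) fails for every $k$, although the second map in (1.2) is closed.

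By (5.2), each support function of $S$ agrees near $0$ with that of $x\mapsto S(0)+(0,x/4)$. With the latter map as the constraint in (a), the point $0$ is not optimal. The germs at $x_0$ of the individual support functions therefore cannot distinguish these two problems, whichever subdifferential is used.

**EXAMPLE 5.2.** *Condition (4.5) is strictly stronger than its convexification.* Let $X=\mathbb R^2$ and $e=(1,0)$. Let $\vartheta$ be smooth, equal to $\pi$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $h(x)$ be the first coordinate of the point obtained by rotating $x$ through the angle $\vartheta(\|x\|)$. This rotation map is a diffeomorphism. Hence the compact set $\Gamma=\nabla h(\mathbb R^2)$ does not contain $0$. It contains $e$ and $\nabla h(0)=-e$.

The function $h_0(x)=h(x)-x^1$ has compact support. Put $k(a,x)=a^2h_0(x/a^2)$ for $a\ne0$, and $k(0,x)=0$. Each $k(\cdot,x)$ is smooth and even. For $a\ne0$, both $\nabla_xk$ and $\partial^2k/\partial a^2$ are compactly supported continuous functions of $x/a^2$, so they are bounded. For large $N$, the function

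$$f(a,x)=Na^2+x^1+k(a,x)$$

is therefore strictly convex in $a$. The map

$$S(x)=\{(a,b):|a|\le1,\ f(a,x)\le b\le x^1+N+\max|h_0|\}$$

is Lipschitz, with compact convex values.

We have $c_S((0,1),x)=x^1$. For $t\ne0$, the minimizer $a$ of $ta+f(a,x)$ on $[-1,1]$ is unique, nonzero and continuous in $x$. Thus $c_S((t,1),\cdot)$ is continuously differentiable. Its gradient is $\nabla h(x/a^2)\in\Gamma$, and equals $-e$ at $x=0$.

Take $F=T\circ S$ with the trivial constraint. The elements of $D_0^{+i}$ are again $\zeta=(\tau,\tau)$ with $\tau>0$, and

$$\{2\tau e,-2\tau e\}\subset\bar\partial c_F(\zeta,0)\subset2\tau\Gamma.$$

So (4.5) shows that $(0,0)$ is not Hartley properly efficient. The convexified condition $0\in\operatorname{co}\bar\partial c_F(\zeta,0)$ is satisfied and does not detect this.

**EXAMPLE 5.3.** *The Clarke subdifferential in the definition of $\bar\partial$ cannot be replaced by $\partial_a$.* Let $X=\mathbb R$, $C=[-1/2,1/2]$ and $S(x)=\{(a,ax):|a|\le1\}$. Take $F=T\circ S$ with the trivial constraint. Then (5.1) holds, and

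$$c_F(\zeta,x)=-|\zeta^1-\zeta^2+(\zeta^1+\zeta^2)x|.$$

The only approximate subgradients of this function are $\pm(\zeta^1+\zeta^2)$. Their limits at a point of $D_0^{+i}$ are nonzero, while $N_C(0)=\{0\}$. The modified rule therefore fails.

**EXAMPLE 5.4.** *Condition (4.6) adds information to (1.1) and to the coderivative rule.* Let $X=Y=\mathbb R$ and $D=\mathbb R_+$, with the trivial constraint. Put

$$F(x)=x+2x^2\sin(1/x)+[0,1]\quad(x\ne0),\qquad F(0)=[0,1].$$

For $\zeta>0$, both $\partial c_F(\zeta,0)$ and $\mathcal D^*H_+(\zeta,0)$ equal $[-\zeta,3\zeta]$. So (1.1) and (4.4) hold, the latter only with $u=0$. However, $c_H^\diamond((\zeta,0),0;v)=\zeta v$, so (4.6) requires $u=\zeta\ne0$. Theorem 4.1 thus excludes the point $(0,0)$.
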